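# Self-Tuning Distributed Inertial Proximal Neurodynamic Approach for Sparse Recovery at an Accelerated Exponential Rate

Claude

*Autonomous unpublished manuscript*

***Abstract*—Zhao et al. proposed an inertial neurodynamic approach for distributed $L_1$-minimization. They stated weak convergence, with no rate, on weight-balanced digraphs under an inequality linking the gains of all agents. We give an approach in which each agent tunes its inertia from its own velocity. We assume that the digraph has a spanning tree and that a Lagrange multiplier exists, which is automatic for consistent finite-dimensional data. As in the earlier approach, multipliers travel against the direction of the links. For arbitrary bounded measurement operators on $\mathbb R^n$ or $\ell^2$, every trajectory converges in norm and reaches accuracy $\epsilon$ in time $O(\kappa\log(p\kappa/\epsilon))$, where $p$ is the number of agents. Here $\kappa$ is the reciprocal of an error-bound constant on a ball containing the trajectory, unless the initial inertia, or a prescribed root of $p$ times the squared initial error, is larger. With fixed gains the time scale can be $\kappa^2$. The tuning needs no problem constant, restart or extra message. After a local scaling of the data, a discrete version obeys the same bound in iterations, and on a family of path networks this bound is optimal up to the logarithm. We also give a counterexample to the earlier theorem.**

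***Index Terms*—Acceleration, adaptive inertia, distributed neurodynamic approach, error bound, sparse recovery, strong convergence.**

## I. Introduction

A standard way to recover a sparse signal from linear measurements is basis pursuit [2]. When the measurements are divided among $p$ agents, it reads

$$\min_{\mathrm x}\ \|\mathrm x\|_1\quad\text{s.t.}\quad A_i\mathrm x=b_i,\quad i=1,\dots,p. \tag{1}$$

Centralized solvers include projection neural networks [3] and primal-dual iterations [4]. In Hilbert space, the latter converge weakly when a multiplier exists [5]. For the penalized least-squares version of (1), iterative thresholding converges strongly [6].

Distributed solvers on undirected graphs include a collective neurodynamic approach [7] and a discontinuous flow with finite settling time [8]. Exponential stability is known for a class of first-order proximal primal-dual flows [9]. Recent work gives local rates for a gradient-tracking neurodynamic system [10], linear rates under strong convexity [11], and adaptive decentralized step sizes [12].

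Zhao et al. [1] introduced inertia to speed up distributed recovery. Theorems 3 and 4 of [1] assert that their approach, DIProx-NA, converges weakly on connected weight-balanced digraphs. The measurement matrix must have full row rank, and the dampings $\gamma_i$ and gains $\theta_i$ must satisfy $\min\gamma_i^2>2\max\theta_i^2/\min\theta_i$. Rates are left open. The argument parallels the theory of cocoercive operators [13], but it applies the Baillon–Haddad theorem to a map that is not a gradient. Example 1 below shows that the assertion can fail.

The benchmark for speed comes from centralized linear programming. Let $\sigma$ be an error-bound (sharpness) constant of the problem. Plain primal-dual iterations can need order $\sigma^{-2}\log(1/\epsilon)$ steps, and restarts reduce this to $\sigma^{-1}\log(1/\epsilon)$ [14], [15]. A restart is triggered either by a period computed from $\sigma$ or by a test on the whole state, and no single agent has access to either. Searching over a grid of constants costs further logarithmic factors [16].

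We obtain the accelerated order by a local mechanism. Under Assumptions 1 and 2 below (a spanning tree and a multiplier), the contributions are as follows.

1) We propose a self-tuning inertial proximal neurodynamic approach (SIProx-NA). It requires no weight balance, rank condition, norm bound or inequality between agents' parameters.
2) We prove strong exponential convergence in $\mathbb R^n$ and $\ell^2$, with explicit constants (Theorem 3). The exponent is a universal multiple of $1/\kappa$. The number $\kappa$, defined in (11), equals $1/\sigma$ unless a term depending on the initial state and $p$ is larger.
3) We prove the same bound for an explicit iteration on locally scaled data (Theorem 4). We know of no earlier method for (1) that attains this order without a problem constant or a network-wide test.
4) We show that fixed gains can give only the exponent $O(\kappa^{-2})$, and that on a family of path networks every distributed method needs order $\kappa$ exchanges.

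Several ingredients are borrowed. The vector field comes from proximal regularization of the Lagrangian [17], [18]. With frozen inertia, our system is a form of the regularized saddle flow of [18], and it is related to the extrapolated dynamics of [19]. The fact that time averages approach the solution set underlies [14]. Exponential weights in gain adaptation appear in [20], and the splitting of a sequence into a finite head and a small tail appears in [6]. The new step is an estimate for unequal, changing inertias, together with an argument showing that the agents never need to agree on them.

Section II collects preliminaries, and Section III reformulates (1). Section IV presents and analyzes the approach. Section V gives examples, and Section VI concludes.

*Notations:* Hilbert spaces are real, and products carry the usual Hilbert norm $\|\cdot\|$. The signal space is $X=\ell^2(\mathbb I)$, with $\mathbb I$ finite or countable. The adjoint of $K$ is $K^*$, and $\mathbf 1$ is the all-ones vector.

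## II. Preliminaries

### A. Subdifferential and Proximal Operator

Let $f=\|\cdot\|_1$ on an $\ell^2$ space. For $g,y$ in that space,

$$g\in\partial f(y)\iff \|g\|_\infty\le1\ \text{ and }\ \langle g,y\rangle=f(y).$$

The operator $\mathbf{Prox}=(I+\partial f)^{-1}$ is soft thresholding at level one. It is nonexpansive.

### B. Algebraic Graph Theory

Let $a_{ij}>0$ if there is a link from agent $j$ to agent $i$, and $a_{ij}=0$ otherwise. The Laplacian is given by $(Lx)_i=\sum_ja_{ij}(x_i-x_j)$. If the digraph has a directed spanning tree, then $\ker L=\operatorname{span}\mathbf 1$ [21]. Hence the range of $L^T$ is $\mathbf 1^\perp$.

### C. Auxiliary Lemmas of Convergence

We use the following facts from [22]. A continuous monotone map on a Hilbert space is maximal monotone. So is the sum of a bounded skew operator and the subdifferential of a proper closed convex function. A maximal monotone operator has a closed convex zero set, and its resolvents are everywhere defined and nonexpansive.

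*Lemma 1 (Hoffman [23]):* For a consistent finite system of linear equalities and inequalities, the distance from any point to the solution set is at most a constant times the largest violation at that point.

The lemma also holds for continuous constraints on a Hilbert space, by restriction to the span of their normals.

*Lemma 2:* Let $M$ be maximal monotone with zero set $Z$, and let $\mathcal B$ be a closed ball centered in $Z$. Suppose that $\sigma>0$ and $\|\xi\|\ge\sigma\operatorname{dist}(z,Z)$ whenever $z\in\mathcal B$ and $\xi\in Mz$. For $a\in\mathcal B$, put $r=(I+M/\sigma)^{-1}a$. Then:

1) $\|r-z^*\|\le\|a-z^*\|$ for all $z^*\in Z$;
2) $\operatorname{dist}(a,Z)\le2\|a-r\|$;
3) $\langle\xi,z-r\rangle\ge\sigma\langle a-r,z-r\rangle$ whenever $\xi\in Mz$.

*Proof:* The resolvent is nonexpansive and fixes $Z$. This gives 1), and in particular $r\in\mathcal B$. Since $\sigma(a-r)\in Mr$, we have $\operatorname{dist}(r,Z)\le\|a-r\|$, which gives 2). Monotonicity gives 3). ■

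## III. Problem Transformation

Agent $i$ holds a bounded operator $A_i$ from $X$ into a Hilbert space, and a vector $b_i$ in that space.

*Assumption 1:* The digraph has a directed spanning tree.

*Assumption 2:* There are a feasible point $\mathrm x$ of (1) and vectors $\lambda_i$ with $-\sum_iA_i^*\lambda_i\in\partial\|\mathrm x\|_1$.

For $x=(x_1,\dots,x_p)\in X^p$, put $f(x)=\sum_i\|x_i\|_1$, $(Kx)_i=(A_ix_i,(Lx)_i)$ and $c_i=(b_i,0)$. Consider

$$\min_x f(x)\quad\text{s.t.}\quad Kx=c. \tag{2}$$

Write $v_i=(\lambda_i,\mu_i)$ for the multipliers of agent $i$, and set $z=(x,v)$ and $z_i=(x_i,\lambda_i,\mu_i)$. The optimality operator of (2) is the maximal monotone operator

$$\mathcal Mz=(\partial f(x)+K^*v)\times\{c-Kx\}.$$

Let $Z$ be its zero set.

*Lemma 3:* Under Assumption 1, $Z\ne\emptyset$ if and only if Assumption 2 holds. If $(x,v)\in Z$, then $x_1=\dots=x_p$ solves (1).

*Proof:* Let $(x,v)\in Z$. Then $Kx=c$, so all $x_i$ equal one feasible point $\mathrm x$. Average the inclusions $-(K^*v)_i\in\partial\|\mathrm x\|_1$ over $i$. The terms $(L^T\mu)_i$ sum to zero, so $g=-p^{-1}\sum_iA_i^*\lambda_i\in\partial\|\mathrm x\|_1$. This is Assumption 2. It also proves optimality, because $g$ is orthogonal to differences of feasible points.

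Conversely, take $\mathrm x$ and $\lambda_i$ from Assumption 2, and put $g=-\sum_iA_i^*\lambda_i$. The vectors $-g-pA_i^*\lambda_i$ sum to zero, so they equal $(L^T\mu)_i$ for some $\mu$. The point with blocks $(\mathrm x,p\lambda_i,\mu_i)$ lies in $Z$. ■

*Remark 1:* If $\mathbb I$ is finite, Assumption 2 holds whenever (1) is feasible. In infinite dimensions it is a real restriction, and it forces $\mathrm x$ to have finite support. It is also implicit in [1, Th. 4], which concerns convergence to an equilibrium.

Both assumptions are in force from now on, and $\Pi$ denotes the projection onto $Z$.

## IV. Self-Tuning Inertial Proximal Neurodynamic Approach for Problem (2)

Fix an exponent $q\ge2$, independently of the problem. Agent $i$ has a position $u_i$ and a scalar inertia $\tau_i$, with $\tau_i(0)\ge1$. Its estimates are the components of the extrapolated point

$$z_i=(x_i,\lambda_i,\mu_i)=u_i+2\tau_i\dot u_i .$$

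SIProx-NA is

$$\begin{cases}
y_i=\mathbf{Prox}\Big(x_i-A_i^*\lambda_i-\sum_j(a_{ij}\mu_i-a_{ji}\mu_j)\Big)\\[1mm]
\dfrac{d}{dt}(\tau_i\dot u_i)+\dot u_i=\Big(y_i-x_i,\ A_iy_i-b_i,\ \sum_ja_{ij}(y_i-y_j)\Big)\\[2mm]
\dfrac{d}{dt}\tau_i^{\,q}=\exp\Big(\dfrac{t}{200\,\tau_i}\Big)\|\dot u_i\|^2 .
\end{cases} \tag{3}$$

Define

$$F(z)=(x-y,\ c-Ky),\qquad y=\mathbf{Prox}(x-K^*v).$$

With the momentum $w_i=\tau_i\dot u_i$, the first two lines of (3) take the compact form

$$\tau_i\dot u_i=w_i,\qquad \dot w=-\dot u-F(z),\qquad z=u+2w. \tag{4}$$

*Remark 2:* Each link carries $y_j$ forward and $\mu_i$ backward. DIProx-NA also needs the backward signal, through its term $L^T\mu$. The last line of (3) uses only the agent's own velocity and the elapsed time. It makes the agent heavier whenever its motion fails to die out on the time scale $\tau_i$.

*Theorem 1:* The map $F$ is Lipschitz and monotone, and its zero set is $Z$. Hence the rest positions of (3) are exactly the points of $Z$.

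*Proof:* Lipschitz continuity is clear. The equation $F(z)=0$ says that $x=\mathbf{Prox}(x-K^*v)$ and $Kx=c$, that is, $z\in Z$. Put $g=x-y-K^*v\in\partial f(y)$. If $\Delta$ denotes the difference between values at two points, then

$$\langle\Delta F,\Delta z\rangle=\|\Delta(x-y)\|^2+\langle\Delta y,\Delta g\rangle\ge0. \tag{5}$$

■

The next lemma supplies the constant that governs the rate. It does not require $K$ to have closed range.

*Lemma 4:* For every closed ball $\mathcal B$ centered in $Z$, there is $\sigma\in(0,1]$ such that

$$\|F(z)\|\ge\sigma\operatorname{dist}(z,Z)\qquad\text{for all }z\in\mathcal B. \tag{6}$$

*Proof:* Let $\mathcal B$ have center $z^\circ=(x^\circ,v^\circ)$ and radius $\rho$. Put $g^\circ=-K^*v^\circ$ and $f^\circ=f(x^\circ)=-\langle v^\circ,c\rangle$. The set $J$ of coordinates where $|g^\circ|>1/2$ is finite and contains the support of $x^\circ$.

Take $z\in\mathcal B$ and put $\delta=\|F(z)\|$. Below, $C$ and $C_1$ denote constants independent of $z$. By (5),

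$$\big[f(y)-\langle g^\circ,y\rangle\big]+\big[f^\circ-\langle g,x^\circ\rangle\big]=\langle y-x^\circ,g-g^\circ\rangle\le\rho\delta .$$

Both brackets are nonnegative.

*Primal part.* Let $y_J$ be the restriction of $y$ to $J$. The first bracket is at least $\frac12\|y-y_J\|_1$. Also $\langle g^\circ,y\rangle=f^\circ-\langle v^\circ,Ky-c\rangle$. Therefore

$$\|x-y_J\|\le C\delta,\qquad\|Ky_J-c\|\le C\delta,\qquad f(y_J)\le f^\circ+C\delta .$$

The polyhedron $\{x'\in\mathbb R^J:Kx'=c,\ f(x')\le f^\circ\}$ contains $x^\circ$. By Lemma 1, it contains a point $x'$ with $\|x'-x\|\le C\delta$.

*Dual part.* Since $-K^*v=g-(x-y)$, we have $\|K^*v\|_\infty\le1+\delta$. The second bracket gives $-\langle v,c\rangle\ge f^\circ-C\delta$. Consider the finite system

$$|(K^*v')_\ell|\le1\quad(\ell\in J),\qquad-\langle v',c\rangle\ge f^\circ,$$

which $v^\circ$ satisfies. Lemma 1 gives a solution $v'$ with $\|v'-v\|\le C\delta$, and hence $\|K^*v'\|_\infty\le1+C_1\delta$. Put

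$$v''=\frac{v'+2C_1\delta\,v^\circ}{1+2C_1\delta}.$$

This point solves the same system, and $\|v''-v\|\le C\delta$. Outside $J$ we have $|g^\circ|\le1/2$, so $\|K^*v''\|_\infty\le1$.

Finally, $\langle-K^*v'',x'\rangle=-\langle v'',c\rangle\ge f^\circ\ge f(x')$. Thus $-K^*v''\in\partial f(x')$ and $(x',v'')\in Z$, so $\operatorname{dist}(z,Z)\le C\delta$. ■

Put $m=u+w$, so that $\dot m=-F(z)$, $z=m+w$ and $u=m-w$. Define

$$E_r=\|m-r\|^2+\|w\|^2,\qquad\mathcal E=\min_{r\in Z}E_r,\qquad D^2=\mathcal E(0).$$

Both $\|z-r\|^2$ and $\|u-r\|^2$ are at most $2E_r$.

*Theorem 2:* For all $u(0)$, $\dot u(0)$ and $\tau_i(0)\ge1$, system (3) has a unique solution on $[0,\infty)$. For every point $r$,

$$\dot E_r=-2\langle F(z),z-r\rangle-2\sum_i\tau_i\|\dot u_i\|^2. \tag{7}$$

In particular, $E_r$ is nonincreasing when $r\in Z$.

*Proof:* In the variables $(u,w,\tau)$, the vector field is Lipschitz on bounded subsets of $\{\tau_i\ge1/2\}$, locally uniformly in $t$. So a unique local solution exists, and each $\tau_i$ is nondecreasing. Differentiating $E_r$ along (4) gives (7). For $r\in Z$, its right side is nonpositive by Theorem 1. Hence $u$ and $w$ stay bounded, and $\frac d{dt}\tau_i^q\le e^{t/200}D^2$. The solution is therefore global. ■

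Let $\mathcal B$ be the ball with center $\Pi m(0)$ and radius $3D$. It contains $z(t)$ for all $t$. Fix $\sigma\in(0,1]$ satisfying (6) on $\mathcal B$.

For $T>0$, put $I_n=[nT,(n+1)T]$ and $\mathcal E_n=\mathcal E(nT)$. Call agent $i$ *light* at time $t$ if $\tau_i(t)\le T/4$. Define

$$W_n=\sum_i\int_{I_n}\tau_i\|\dot u_i\|^2dt,\qquad\Lambda_n=\sum_i\int_{I_n\cap\{\tau_i\le T/4\}}\|\dot u_i\|^2dt.$$

Integrating (7) with $r=\Pi m(nT)$ gives

$$2W_n\le\mathcal E_n-\mathcal E_{n+1}. \tag{8}$$

The next lemma shows that the energy contracts on each window, up to the motion of the light agents.

*Lemma 5:* If $\sigma T\ge540$ and $\tau_i\le T$ on $I_n$ for all $i$, then

$$\mathcal E_{n+1}\le\tfrac12\mathcal E_n+28W_n+4T\Lambda_n, \tag{9}$$

and consequently

$$\mathcal E_{n+1}\le\tfrac{29}{30}\mathcal E_n+T\Lambda_n. \tag{10}$$

*Proof:* A bar or the symbol $\operatorname{av}$ denotes an average over $I_n$.

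*The average is close to $Z$.* Let $z^*=\Pi m(nT)$. Then $\bar z\in\mathcal B$ and $\|\bar z-z^*\|^2\le2\mathcal E_n$. Apply Lemma 2 with $M=F$ and $a=\bar z$. By part 3), (7) and part 1),

$$\sigma T\|\bar z-r\|^2\le\int_{I_n}\langle F(z),z-r\rangle dt\le\tfrac12E_r(nT)\le\tfrac12\big(\sqrt{\mathcal E_n}+\|r-z^*\|\big)^2\le3\mathcal E_n .$$

Part 2) now gives $\operatorname{dist}^2(\bar z,Z)\le12\mathcal E_n/(\sigma T)$.

*The oscillation is controlled by $W_n$ and $\Lambda_n$.* A curve lies in a ball whose radius is half its length. Hence

$$\operatorname{av}\|u-\bar u\|^2\le\frac14\sum_i\Big(\int_{I_n}\|\dot u_i\|dt\Big)^2\le\frac T4\int_{I_n}\|\dot u\|^2dt\le W_n+\frac T4\Lambda_n .$$

The last step uses $T/4<\tau_i$ for agents that are not light. Since $\tau_i\le T$, we also have $\operatorname{av}\|w\|^2\le W_n$.

*Combination.* Write

$$(m-\Pi\bar z,\ w)=(\bar z-\Pi\bar z,\ 0)+(u-\bar u,\ 0)+(w-2\bar w,\ w),$$

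and note that $\operatorname{av}\|w-2\bar w\|^2=\operatorname{av}\|w\|^2$. Since $\mathcal E$ is nonincreasing,

$$\mathcal E_{n+1}\le\operatorname{av}E_{\Pi\bar z}\le3\Big(\frac{12\mathcal E_n}{\sigma T}+3W_n+\frac T4\Lambda_n\Big).$$

This implies (9), whose constants leave room for Theorem 4. Inserting (8) into (9) gives $15\mathcal E_{n+1}\le\frac{29}2\mathcal E_n+4T\Lambda_n$, and (10) follows. ■

We can now state the main result. Put

$$\kappa=\max\Big\{\frac1\sigma,\ \max_i\tau_i(0),\ (pD^2)^{1/(q-1)}\Big\},\qquad T=\lceil540\kappa\rceil. \tag{11}$$

These numbers occur only in the analysis.

*Theorem 3:* Under Assumptions 1 and 2, every solution of SIProx-NA (3) with $\tau_i(0)\ge1$ has the following properties.

1) $\tau_i(t)\le T$ for all $i$ and $t$.
2) There is $z^\infty=(x^\infty,v^\infty)\in Z$ such that, for all $t\ge0$,

$$\max\{\|z(t)-z^\infty\|,\ \|u(t)-z^\infty\|\}\le7\sqrt p\;T^{(q+1)/2}\exp\Big(-\frac t{100\,T}\Big). \tag{12}$$

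3) The quantities $\dot u$, $\dot w$ and $F(z)$ tend to zero with the same exponent. All outputs $y_i(t)$ converge in the $L_1$-norm, with that exponent, to one solution of (1).

In particular, for fixed $q$, the error in (12) is at most $\epsilon\le1/2$ after time $O(\kappa\log(p\kappa/\epsilon))$.

*Proof:* *Step 1: two consequences of the tuning law.* If agent $i$ is light at a time $t\in I_n$, the exponential weight in (3) is at least $e^{n/50}$. While the agent is light, $\tau_i^q$ grows by at most $(T/4)^q$ in total. Therefore

$$\sum_{n\ge0}e^{n/50}\Lambda_n\le p\,(T/4)^q. \tag{13}$$

If $\tau_i(t)>T/2$ and $t\in I_n$, the weight is at most $e^{(n+1)/100}$. Since $\tau_i(0)\le T/2$ and $\tau_i\ge1$, for every $N\ge0$ we get

$$\tau_i\big((N+1)T\big)^q\le(T/2)^q+\sum_{n=0}^Ne^{(n+1)/100}W_n. \tag{14}$$

*Step 2: induction over the windows.* Suppose that $\tau_i(NT)\le T$ for all $i$, which is true for $N=0$. Then (10) holds for $n<N$. Put $G=\sum_{n=0}^Ne^{n/50}\mathcal E_n$. Multiply (10) by $e^{(n+1)/50}$, sum over $n<N$, and use (13):

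$$G\le\mathcal E_0+\tfrac{29}{30}e^{1/50}G+e^{1/50}\,pT(T/4)^q .$$

Here $\frac{29}{30}e^{1/50}<0.9862$. Moreover, $\mathcal E_0\le3D^2\le T^{q-1}/(180p)$ by (11). As $q\ge2$ and $T\ge540$,

$$G\le75\Big(\mathcal E_0+\frac{pT^{q+1}}{16}\Big)\le5pT^{q+1}. \tag{15}$$

By (8), $\sum_n2W_n\le\mathcal E_0$ and $2W_n\le\mathcal E_n$. The Cauchy–Schwarz inequality then gives

$$\sum_{n=0}^Ne^{(n+1)/100}W_n\le\Big(\sum_{n=0}^N2W_n\Big)^{1/2}\Big(\sum_{n=0}^Ne^{n/50}\,2W_n\Big)^{1/2}\le\sqrt{\mathcal E_0G}\le\frac{T^q}6 .$$

By (14), $\tau_i((N+1)T)^q\le T^q/4+T^q/6<T^q$. This closes the induction and proves 1). Thus (15) holds for every $N$, and

$$\mathcal E_n\le5pT^{q+1}e^{-n/50}\qquad(n\ge0). \tag{16}$$

*Step 3: convergence.* Fix $t$, and let $z^*\in Z$ attain the minimum that defines $\mathcal E(t)$. For all $t'\ge t$, both $z(t')$ and $u(t')$ lie within $\sqrt{2\mathcal E(t)}$ of $z^*$. Since $\mathcal E(t)\to0$ and $Z$ is closed, they converge to a common limit $z^\infty\in Z$. The left side of (12) is at most $\sqrt{8\mathcal E(t)}$. Applying (16) with $n=\lfloor t/T\rfloor$ proves 2).

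For 3), use $\|\dot u\|^2\le\|w\|^2\le\mathcal E$, the Lipschitz continuity of $F$, and (4). Finally, $x-K^*v$ converges in $\ell^2$. For large $t$, it therefore exceeds one in modulus only on a fixed finite set of coordinates. Thus $y(t)$ is eventually supported in that set, on which the $L_1$- and $L_2$-norms are equivalent. Lemma 3 identifies the limit. ■

*Remark 3:* The tuning law is needed only for speed. Freeze the $\tau_i$ at arbitrary values $\ge1$. Lemma 5 still applies, and $\Lambda_n\le W_n$. Then (8) and (9) give $\mathcal E_{n+1}\le(1-\frac1{30+4T})\mathcal E_n$. So convergence is strong and exponential for all such inertias, with a guaranteed exponent of order $\kappa^{-2}$.

*Remark 4:* The acceleration is not a rescaling of time. Start at rest and take $r=z(0)$ in (7). Monotonicity gives $\dot E_r\le2\|F(r)\|\sqrt{2E_r}$, and hence

$$\|z(t)-z(0)\|\le2t\|F(z(0))\|$$

for every law of inertia. If $\|F(z(0))\|=\sigma_0\operatorname{dist}(z(0),Z)>0$, halving the error therefore takes time at least $1/(4\sigma_0)$.

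The speedup also holds when it is counted in messages. Suppose that $\|K\|\le1/2$. This can be arranged locally, by scaling each $(A_i,b_i)$ so that $\|A_i\|\le1/4$ and choosing weighted in- and out-degrees at most $1/5$. Indeed, then $\|K\|^2\le\frac1{16}+\frac4{25}$.

Write $u_i=(u_{x,i},u_{v,i})$ and $\eta_i^k=1/(1+\tau_i^k)$. Starting from $u^0=z^0$ and $\tau_i^0\ge1$, iterate

$$\begin{aligned}
x_i^{k+1}&=(1+\eta_i^k)^{-1}\,\mathbf{Prox}\big(x_i^k+\eta_i^ku_{x,i}^k-(K^*v^k)_i\big)\\
v_i^{k+1}&=(1+\eta_i^k)^{-1}\big(v_i^k+\eta_i^ku_{v,i}^k+(K(2x^{k+1}-x^k))_i-c_i\big)\\
u_i^{k+1}&=u_i^k+d_i^k,\qquad d_i^k=\eta_i^k(z_i^{k+1}-u_i^k)\\
(\tau_i^{k+1})^q&=(\tau_i^k)^q+\exp\big(k/(200\,\tau_i^{k+1})\big)\|d_i^k\|^2 .
\end{aligned} \tag{17}$$

The last line is a scalar equation for $\tau_i^{k+1}$. Its left side increases and its right side does not, so it has a unique root $\tau_i^{k+1}\ge\tau_i^k$. Each iteration uses two exchanges between neighbors. With $\eta_i^k=0$, the first two lines are the method of [4].

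*Theorem 4:* Let Assumptions 1 and 2 hold, and let $\|K\|\le1/2$. Put $D=\operatorname{dist}(z^0,Z)$, let $\sigma\in(0,1]$ satisfy (6) on the ball $\mathcal B$ of radius $3D$ about $\Pi z^0$, and define $T$ by (11). Then parts 1) and 2) of Theorem 3 hold for (17), with $k$ in place of $t$.

*Proof:* We establish (8), (9), (13) and (14) for the iteration.

*Energy.* Let

$$Q=\begin{pmatrix}I&-K^*\\-K&I\end{pmatrix},\qquad\tfrac12I\preceq Q\preceq\tfrac32I .$$

The first three lines of (17) give

$$\xi^{k+1}:=-Q(z^{k+1}-z^k)-d^k\in\mathcal Mz^{k+1},\qquad w_i^{k+1}:=z_i^{k+1}-u_i^{k+1}=\tau_i^kd_i^k .$$

Put $E_r^k=\|z^k-r\|_Q^2+\|u^k-r\|^2$. Expanding the squares and dropping $\|z^{k+1}-z^k\|_Q^2+\|d^k\|^2$ yields

$$E_r^k-E_r^{k+1}\ge2\langle\xi^{k+1},z^{k+1}-r\rangle+2\sum_i\tau_i^k\|d_i^k\|^2. \tag{18}$$

Let $\mathcal E(k)=\min_{r\in Z}E_r^k$ and $\mathcal E_n=\mathcal E(nT)$. Again $\|z^k-r\|^2$ and $\|u^k-r\|^2$ are at most $2E_r^k$. Since $E^0_{\Pi z^0}\le\frac52D^2$, we have $\mathcal E_0\le3D^2$ and $z^k\in\mathcal B$ for all $k$.

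Window $n$ consists of the steps $nT\le k<(n+1)T$. Call a step of agent $i$ light if $\tau_i^{k+1}\le T/4$. Let $W_n$ be the sum of $\tau_i^k\|d_i^k\|^2$ over all agents and steps in the window. Let $\Lambda_n$ be the sum of $\|d_i^k\|^2$ over its light steps. Then (18) gives (8).

*Window estimate.* Averages are now taken over the indices $k+1$ of the window. If $\xi=(\xi_x,\xi_v)\in\mathcal Mz$, then $x=\mathbf{Prox}(x-K^*v+\xi_x)$. Hence $\|x-y\|\le\|\xi_x\|$ and $c-Ky=\xi_v+K(x-y)$, so $\|F(z)\|\le\frac32\|\xi\|$. Lemma 2 thus applies to $\mathcal M$ with the constant $2\sigma/3$.

Take $a=\bar z$, and let $z^*$ attain $\mathcal E_n$. Then $\|r-z^*\|^2\le2\mathcal E_n$, and summing (18) gives

$$\tfrac23\sigma T\|\bar z-r\|^2\le\tfrac12E_r^{nT}\le\tfrac12\Big(\sqrt{\mathcal E_n}+\sqrt{5/2}\,\|r-z^*\|\Big)^2\le6\mathcal E_n .$$

So $\operatorname{dist}^2(\bar z,Z)\le36\mathcal E_n/(\sigma T)$.

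Suppose that all inertias in the window are at most $T$. Then $\operatorname{av}\|w\|^2\le W_n$. Each agent has at most one step with $\tau_i^k\le T/4<\tau_i^{k+1}$, and the squared lengths of these steps sum to at most $W_n$. Every other step is light or has $\tau_i^k>T/4$. Separating the exceptional steps, we obtain

$$\operatorname{av}\|u-\bar u\|^2\le\frac14\sum_i\Big(\sum_k\|d_i^k\|\Big)^2\le\frac12W_n+\frac12(4W_n+T\Lambda_n).$$

The vectors $z-\Pi\bar z$ and $u-\Pi\bar z$ equal $(\bar z-\Pi\bar z)+(u-\bar u)$ plus $w-\bar w$ and $-\bar w$, respectively. Therefore

$$\mathcal E_{n+1}\le\operatorname{av}E_{\Pi\bar z}\le\frac{15}2\Big(\frac{36\mathcal E_n}{\sigma T}+\frac72W_n+\frac T2\Lambda_n\Big).$$

This implies (9), and hence (10).

*Tuning law.* Summing the last line of (17) over the light steps gives (13). Splitting the steps according to whether $\tau_i^{k+1}\le T/2$ gives (14). Steps 2 and 3 of the proof of Theorem 3 now give parts 1) and 2) without change. ■

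## V. Analytical Examples

The following examples are exact calculations. With common gains and $A=\operatorname{diag}(A_1,\dots,A_p)$, DIProx-NA [1, eq. (17)] reads

$$\begin{aligned}
&\ddot x+\gamma\dot x+\theta\big(x-\mathbf{Prox}(x-\alpha Lx-\beta A^T(Ax-b)-A^T\lambda-L^T\mu)\big)=0\\
&\ddot\lambda+\gamma\dot\lambda=\theta(Ax-b),\qquad\ddot\mu+\gamma\dot\mu=\theta Lx .
\end{aligned} \tag{19}$$

*Example 1 (a periodic orbit of DIProx-NA):* Take two agents and $X=\mathbb R^3$, with

$$A_1=\tfrac14(1,0,0),\quad A_2=\tfrac14(0,1,0),\quad b_1=b_2=a_{12}=a_{21}=\tfrac14 .$$

Let $\gamma=2$, $\theta=1$ and $\alpha=\beta/2$, so that $\alpha L=\beta L^2$. The solution of (1) is $(1,1,0)$, and the three coordinates decouple in (19).

At an equilibrium, the first coordinate of each proximal argument equals $2$. Small perturbations of that coordinate therefore obey a linear system. Let $\chi>0$ be an eigenvalue of $\operatorname{diag}(1/16,0)+L^2$. The linear system has a mode $e^{st}$ with nonzero $x$-component whenever

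$$\zeta^2+\beta\chi\zeta+\chi=0,\qquad\zeta=s^2+2s .$$

Choose $\omega>0$ with $\omega^2(\omega^2+4)=\chi$, and set $\beta=2/(\omega^2+4)$. Then $s=\mathrm i\omega$ is a root. Small multiples of the real part of this mode give solutions of (19) in which $x(t)$ is periodic and nonconstant.

The graph is balanced, the measurement matrix has full row rank, and $\gamma^2>2\theta$. Since $\beta<1/2$, the inequality required in [1, Lemma 8] also holds:

$$2\|A\|+\beta\|A\|^2+\sqrt{\alpha^2+\alpha+1}\,\|L\|<\tfrac12+\tfrac1{32}+\tfrac35<2 .$$

Hence Theorems 3 and 4 of [1] fail as stated.

*Example 2 (fixed gains do not accelerate):* Take one agent, $X=\mathbb R$ and $A_1=b_1=a\le1/2$, and omit the inert variable $\mu$. Within distance $1/2$ of the equilibrium, $F$ is affine with matrix

$$a\begin{pmatrix}0&1\\-1&a\end{pmatrix}.$$

For $D\le1/6$ and $\tau(0)=1$, we may take $\sigma=a/2$ and $\kappa=2/a$. Theorem 3 then gives an exponent of order $a$.

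The eigenvalues of this matrix are $h=\pm\mathrm ia+O(a^2)$. With the inertia frozen at $\tau\ge0$, the modes satisfy

$$\tau s^2+s+(1+2\tau s)h=0,$$

where $\tau=0$ is the first-order flow $\dot z=-F(z)$. The modes of (19) satisfy

$$\zeta^2+\theta\beta a^2\zeta+\theta^2a^2=0,\qquad\zeta=s^2+\gamma s .$$

Fix the gains and let $a\to0$. These equations have the roots $s=\mp\mathrm ia+O(a^2)$ and $s=\pm\mathrm i\theta a/\gamma+O(a^2)$, respectively. In each case, either the equilibrium is unstable or some nearby trajectories have decay exponent $O(a^2)=O(\kappa^{-2})$.

*Example 3 (the factor $\kappa$ is necessary):* Take $X=\mathbb R$ and a directed path with $p\ge2$ agents and weights $a_{i,i-1}=1/5$. Only agent 1 has a measurement, with $A_1=1/5$ and $b_1=\pm B/5$, where $B=40p^{3/2}$. After inert multipliers are omitted, $K$ is a square bidiagonal matrix with $\|K\|\le2/5$ and $\|K^{-1}\|\le5p$.

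By symmetry, consider the plus sign. The solution is $x^*=B\mathbf 1$, $v^*=-K^{-T}\mathbf 1$. Let tildes denote deviations from it, and write $F=(F_1,F_2)$ and $g=x-y-K^Tv$. Then

$$\tilde x=F_1-K^{-1}F_2,\qquad\tilde v=K^{-T}(F_1-\tilde g),$$

so $\|\tilde z\|\le6p\|F(z)\|+5p\|\tilde g\|$.

At the solution, every proximal argument equals $B+1$. Thus $\tilde g\ne0$ forces $\|\tilde z\|\ge B/2$, and in that case $5p\|\tilde g\|\le10p^{3/2}\le\|\tilde z\|/2$. Hence (6) holds everywhere with $\sigma=1/(12p)$.

Start from $z^0=0$ with $\tau_i^0=1$ and $q=6$. Then $pD^2\le1625p^5$, so $\kappa=12p$. Theorem 4 gives accuracy $\epsilon$ after $O(\kappa\log(\kappa/\epsilon))$ exchanges.

In any method that communicates only between neighbors, the output of agent $p$ is independent of the sign of $b_1$ until $p-1\ge\kappa/24$ exchanges have taken place. Until then, its error is at least $B$ for one of the two signs. On this family, Theorem 4 is therefore optimal up to the logarithm.

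## VI. Conclusion

On digraphs with a spanning tree, and whenever a multiplier exists, locally tuned inertia solves distributed $L_1$-minimization in $\mathbb R^n$ or $\ell^2$. Convergence is strong, with an exponent of order $1/\kappa$, whereas fixed gains can give only order $1/\kappa^2$. After local scaling, the same bound holds for an explicit iteration.

The result has several limits. The numerical constants are large and have not been optimized. The inertias never decrease, so the bound uses the error-bound constant of the whole ball $\mathcal B$ and contains the term $(pD^2)^{1/(q-1)}$. Multipliers must also travel against the links. Whether a comparable rate is possible with strictly one-way communication is not settled here.

## References

[1] Y. Zhao, X. He, M. Zhou, J. Yu, and T. Huang, "Distributed inertial proximal neurodynamic approach for sparse recovery on directed networks," *IEEE Trans. Syst., Man, Cybern., Syst.*, 2024, doi: 10.1109/TSMC.2024.3408473.

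[2] S. S. Chen, D. L. Donoho, and M. A. Saunders, "Atomic decomposition by basis pursuit," *SIAM J. Sci. Comput.*, vol. 20, pp. 33–61, 1998.

[3] Q. Liu and J. Wang, "$L_1$-minimization algorithms for sparse signal reconstruction based on a projection neural network," *IEEE Trans. Neural Netw. Learn. Syst.*, vol. 27, pp. 698–707, 2016.

[4] A. Chambolle and T. Pock, "A first-order primal-dual algorithm for convex problems with applications to imaging," *J. Math. Imaging Vis.*, vol. 40, pp. 120–145, 2011.

[5] C. Molinari, M. Massias, L. Rosasco, and S. Villa, "Iterative regularization for low complexity regularizers," arXiv:2202.00420.

[6] I. Daubechies, M. Defrise, and C. De Mol, "An iterative thresholding algorithm for linear inverse problems with a sparsity constraint," *Commun. Pure Appl. Math.*, vol. 57, pp. 1413–1457, 2004.

[7] Y. Zhao, X. Liao, X. He, and R. Tang, "Centralized and collective neurodynamic optimization approaches for sparse signal reconstruction via $L_1$-minimization," *IEEE Trans. Neural Netw. Learn. Syst.*, vol. 33, pp. 7488–7501, 2022.

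[8] J. Zhou, X. Wang, S. Mou, and B. D. O. Anderson, "Finite-time distributed linear equation solver for minimum $l_1$ norm solutions," arXiv:1709.10154.

[9] I. K. Ozaslan, P. Patrinos, and M. R. Jovanović, "Stability of primal-dual gradient flow dynamics for multi-block convex optimization problems," arXiv:2408.15969.

[10] J. Li, Q. Guo, and D. Meng, "Projection-free gradient tracking neurodynamic for distributed nonnegative sparse optimization," arXiv:2611.07643.

[11] T. Yuan and X. Xiao, "Linear convergence rate analysis of Proximal-Tracking for nonsmooth distributed optimization," arXiv:2609.27400.

[12] X. Chen, I. Kuruzov, and G. Scutari, "Adaptive decentralized composite optimization via three-operator splitting," arXiv:2602.17545.

[13] R. I. Boţ and E. R. Csetnek, "Second order forward-backward dynamical systems for monotone inclusion problems," arXiv:1503.04652.

[14] D. Applegate, O. Hinder, H. Lu, and M. Lubin, "Faster first-order primal-dual methods for linear programming using restarts and sharpness," *Math. Program.*, vol. 201, pp. 133–184, 2023.

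[15] H. Lu and J. Yang, "Restarted Halpern PDHG for linear programming," arXiv:2407.16144.

[16] B. Adcock, M. J. Colbrook, and M. Neyra-Nesterenko, "Restarts subject to approximate sharpness: A parameter-free and optimal scheme for first-order methods," arXiv:2301.02268.

[17] D. Goldsztajn and F. Paganini, "Proximal regularization for the saddle point gradient dynamics," *IEEE Trans. Autom. Control*, vol. 66, 2021.

[18] P. You and E. Mallada, "Saddle flow dynamics: Observable certificates and separable regularization," arXiv:2009.14714.

[19] X. Zeng, J. Lei, and J. Chen, "Dynamical primal-dual Nesterov accelerated method and its application to network optimization," *IEEE Trans. Autom. Control*, vol. 68, 2023.

[20] A. Ilchmann and D. H. Owens, "Adaptive stabilization with exponential decay," *Syst. Control Lett.*, vol. 14, pp. 437–443, 1990.

[21] W. Ren and R. W. Beard, "Consensus seeking in multiagent systems under dynamically changing interaction topologies," *IEEE Trans. Autom. Control*, vol. 50, pp. 655–661, 2005.

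[22] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*. New York, NY, USA: Springer, 2011.

[23] A. J. Hoffman, "On approximate solutions of systems of linear inequalities," *J. Res. Nat. Bur. Standards*, vol. 49, pp. 263–265, 1952.
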